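# A SHARP THRESHOLD FOR AVERAGE DESCENT IN HUBER CONTINUATION FOR LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuation algorithm of Madsen, Nielsen, and Pınar solves a linear program with $n$ equations and $m$ bounded variables by following the minimizers of a Huber approximation to its $\ell_1$ dual. Its authors observed, without proof, that the dual objective falls along this path. We show that this fails, for suitable costs and right-hand sides, with every constraint matrix of rank $n<m$ that has no zero column. We then fix the matrix and the costs and average uniformly over all feasible right-hand sides. The mean duality gap always falls. The mean dual objective falls for all matrices and costs of a given size if and only if $m\le 2n$. The mean number of breakpoints of the path is at most $m-n$, and this is best possible. If, in addition, the matrix and the costs are standard Gaussian and $m/n$ is bounded, then the dual objective falls along the entire path with probability exponentially close to one.

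**Key words.** continuation methods, linear programming, Huber function, duality gap, average-case analysis, zonotopes

**AMS subject classifications.** 90C05, 90C31, 60D05

## 1. Introduction.

This paper studies whether Huber continuation for linear programming (LP) is a descent method. Madsen, Nielsen, and Pınar [15] consider an LP problem with $n$ equations $Ay=b$, cost vector $c$, and $m$ variables between $-1$ and $+1$. Its dual is the unconstrained minimization of a piecewise-linear function $G$. They smooth $G$ using a threshold $\gamma>0$ and follow the minimizer $x_\gamma$ as $\gamma$ is reduced. They prove that the primal objective improves along this path, and that $G$ does so whenever the active equations are consistent. They also report in [15, §3] that $G$ decreased in all their experience, and they leave the general case open.

We say that a quantity *descends* if it is a nondecreasing function of $\gamma$. It turns out that $G(x_\gamma)$ need not descend. We therefore ask whether it descends *on average over the feasible right-hand sides*, however badly $A$ and $c$ are chosen. We assume throughout that $A$ has rank $n$ and no zero column. Our results are the following; in (P1)–(P4), $b$ is uniformly distributed over all right-hand sides for which the problem is feasible.

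(P0) For every $A$ with $m>n$, descent of $G$ fails for some $c$ and an open set of $b$ (Theorem 1).

(P1) For every $A$ and $c$, the active set changes at most $m-n$ times on average along the whole path. The bound is attained (Theorem 2).

(P2) For every $A$ and $c$, the mean duality gap descends with slope at least $n/6$ (Theorem 3).

(P3) For every $A$ and $c$, the mean of $G(x_\gamma)$ has slope at least $(2n-m)/6$. It descends for all $A$ and $c$ of a given size if and only if $m\le 2n$ (Theorem 4).

(P4) If $A$ and $c$ are standard Gaussian and $m/n$ is bounded, then $G(x_\gamma)$ itself descends, except with probability exponentially small in $n$ (Theorem 5).

The main result is (P3). Its threshold happens to be the ratio $m/n=2$ of the random test problems in [15], although those were generated differently. No condition number or nondegeneracy assumption enters (P1)–(P3).

The proofs compare the path with a random straight line through a basic solution. The starting point is a result of Dyer and Frieze [7], used for sampling by Gautier, Bardenet, and Valko [9]: for uniform $b$ and generic $c$, the optimal basis $B$ has probability proportional to $|\det A_B|$. We extend this to $\gamma>0$ and obtain the velocity of the path from Jacobi's formula for least squares solutions [3]. The passage from random lines to their mean velocity by Jensen's inequality is familiar from transport theory, for instance from rectified flows [14]. The threshold $2n$ comes from a new sharp inequality for sums of uniform random variables (Lemma 6).

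Exact tracing of the Huber path goes back to Clark and Osborne [4]. The related paths of the Lasso and of support vector machines can have exponentially many pieces [16, 8], and Li and Singer [13] obtain a polynomial bound for the Lasso after a random perturbation of the matrix. Property (P1) resembles the classical averages for parametric simplex methods [12, 1], in which the directions of the inequalities are random.

The primal path also solves a quadratically regularized LP problem. González-Sanz and Nutz [10] determine the threshold at which it becomes optimal and bound its suboptimality, and monotonicity of its support is studied in [11]. For the dual objective and the duality gap we know of no monotonicity result beyond [15, Theorem 3].

Section 2 treats a single right-hand side. The random line is introduced in §3, and average descent is studied in §4. Gaussian problems are the subject of §5.

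**1.1. Preliminaries.** Let $A\in\Re^{n\times m}$ have columns $a_i$, and let $e=(1,\dots,1)$. The primal problem is

[NormLP]
$$\text{maximize } c^Ty\quad\text{subject to } Ay=b,\quad -e\le y\le e .$$

It is feasible exactly when $b$ belongs to the zonotope $Z=A[-1,1]^m$. With $r(x)=A^Tx-c$, the dual problem is

[AL1]
$$\text{minimize } G(x)=\|r(x)\|_1+b^Tx .$$

Let $H(t)=t^2/2$ for $|t|\le1$ and $H(t)=|t|-1/2$ otherwise. For $\gamma>0$ put $v=r(x)/\gamma$. The smooth problem is

[SAL1]
$$\text{minimize } G_\gamma(x)=\gamma\sum_iH(v_i)+b^Tx .$$

We use three scalar functions, applied componentwise to vectors:
$$\psi(t)=H'(t),\qquad h(t)=\operatorname{sign}(t)-\psi(t),\qquad \varphi(t)=t\,h(t)=|t|(1-|t|)_+ .$$
A point $x$ minimizes $G_\gamma$ if and only if
$$b=F_\gamma(x)\equiv-A\psi(v). \tag{1}$$
For a minimizer $x_\gamma$, the vector $y_\gamma=-\psi(v)$ is therefore feasible in [NormLP]. The duality gap is
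$$\Delta(\gamma)=G(x_\gamma)-c^Ty_\gamma=\|r\|_1+r^Ty_\gamma=\gamma\sum_i\varphi(v_i). \tag{2}$$

The *active set* at $(x,\gamma)$ is $I=\{i:|v_i|<1\}$. The sign vector $s$ has $s_i=0$ for $i\in I$ and $s_i=\operatorname{sign}(v_i)$ otherwise, and $W=\operatorname{diag}(1-s_i^2)$. Then (1) reads
$$AWr(x)+\gamma(As+b)=0. \tag{3}$$
Index sets used as subscripts select columns or components. A dot denotes $d/d\gamma$.

The symbols $U,U_1,U_2,\dots$ denote independent random variables, uniform on $[-1,1]$. A random variable is *symmetric unimodal* if it has an even density that is nonincreasing on $(0,\infty)$. We need two classical facts [6]. Every such variable is distributed as $\Omega U$, with $\Omega>0$ independent of $U$ (Khintchine). A sum of independent symmetric unimodal variables is symmetric unimodal (Wintner).

## 2. Properties of the solution path.

Consider the affine spaces $-As+\operatorname{span}\{a_i:s_i=0\}$ for $s\in\{-1,0,1\}^m$. We call $b$ *regular* if it lies in the interior of $Z$ and in none of those spaces that have dimension less than $n$. The regular points form an open set of full measure in $Z$.

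LEMMA 1. *Let $b$ be regular. For every $\gamma>0$ the minimizer $x_\gamma$ exists and is unique, and $A_I$ has rank $n$. The path $\gamma\mapsto x_\gamma$ is continuous and piecewise linear, with finitely many pieces.*

*Proof.* The support function of $Z=-Z$ is $\|A^Tx\|_1$. Since $b$ is interior, $G$ is coercive, and so is $G_\gamma\ge G-m\gamma/2$. At a minimizer, (3) gives $b=-As-A_Iv_I$, so $A_I$ has rank $n$. Thus $G_\gamma$ is strictly convex near the minimizer, which is therefore unique.

For fixed $s$, equation (3) and the inequalities $|r_i|\le\gamma$ for $s_i=0$ and $s_ir_i\ge\gamma$ for $s_i\ne0$ define a polyhedron in $(x,\gamma)$. In the region $\gamma>0$ the union of these finitely many polyhedra is the graph of the path. By uniqueness, each nonempty one is the graph of an affine function on a relatively closed interval. □

Where $A_I$ has rank $n$, let $P=WA^T(AWA^T)^{-1}AW$ be the orthogonal projector onto the range of $WA^T$, and define
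$$d(x,\gamma)=-(AWA^T)^{-1}AWv,\qquad \Gamma(x,\gamma)=h(v)^TPv .$$
On the path, $d$ is the predictor direction of [15]. We call $\gamma$ *critical* if some component of $r(x_\gamma)/\gamma$ belongs to $\{-1,0,1\}$.

LEMMA 2. *Let $b$ be regular and let $\gamma$ be noncritical. Then $\dot x_\gamma=-d(x_\gamma,\gamma)$ and*
$$\frac{d}{d\gamma}G(x_\gamma)=h(v)^TA^T\dot x_\gamma=\Gamma(x_\gamma,\gamma). \tag{4}$$
*This derivative is constant on every interval without critical values.*

*Proof.* The vectors $s$ and $\operatorname{sign}(r)$ are constant on such an interval, so $x_\gamma$ and $G(x_\gamma)$ are affine there by (3). Differentiating (3) gives $AWA^T\dot x_\gamma=-(As+b)=AWv$. By (1), the gradient of $G$ is $A\operatorname{sign}(v)+b=Ah(v)$. Finally, $h(v)=Wh(v)$. □

THEOREM 1. *For every $A$ with $m>n$ there are a vector $c$ and a nonempty open set of regular $b$ for which $G(x_\gamma)$ has a negative derivative at $\gamma=1$.*

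*Proof.* Choose a set $S$ of $n+1$ columns of rank $n$, and let $g$ span the null space of $A_S$. Since no column is zero, $g$ has at least two nonzero components. Let $|g_p|$ be largest, and choose $\sigma_i=\pm1$ with $\sigma_ig_i=|g_i|$.

Put $v_p=\sigma_p/2$, $v_i=\varepsilon\sigma_i$ for the other $i\in S$, and $v_i=2$ for $i\notin S$. Let $c=-v$. At $(x,\gamma)=(0,1)$ the active set is $S$, and $P$ acts on $\Re^S$ as the projector onto $g^\perp$. Hence
$$\lim_{\varepsilon\downarrow0}\Gamma(0,1)=\frac12\left(1-\frac{|g_p|\,\|g\|_1}{\|g\|_2^2}\right)-\frac14\left(1-\frac{g_p^2}{\|g\|_2^2}\right)<0,$$
because the first parenthesis is nonpositive and the second is positive. Fix a small $\varepsilon>0$. Near $x=0$ we have $\Gamma(x,1)<0$, and $F_1$ is affine and nonsingular. The regular points in the image of this neighborhood form the required set. □

The duality gap can fail to descend as well. For $A=(1,\,2)$, $c=(-1,0)$, $b=-1/10$, and $1\le\gamma\le10$, we have $x_\gamma=(\gamma-10)/50$ and
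$$G(x_\gamma)=\frac{610-11\gamma}{500},\qquad \Delta(\gamma)=\frac65-\frac{11\gamma}{500}-\frac4{5\gamma}.$$
Both grow as $\gamma$ is reduced from $10$ to $7$.

## 3. The connection between the path and a random line.

From now on $b$ is uniformly distributed on $Z$. A *basis* is a set $B$ of $n$ indices with $\det A_B\ne0$. Let $V=\sum_B|\det A_B|$. Choose $B$ with probability $|\det A_B|/V$, independently of $U_1,\dots,U_m$, and define the random line
$$z_\gamma=A_B^{-T}(c_B+\gamma U_B).$$
Its scaled residual is
$$\tilde v(\gamma)=\frac{r(z_\gamma)}{\gamma}=w+\frac\rho\gamma,\qquad w=A^TA_B^{-T}U_B,\qquad \rho=r(z_0). \tag{5}$$
For $i\in B$ we have $w_i=U_i$ and $\rho_i=0$. Given $B$, the vector $\rho$ is fixed, and each $w_j$ is symmetric unimodal because $a_j\ne0$.

LEMMA 3. *For every $\gamma>0$, the points $x_\gamma$ and $z_\gamma$ have the same density*
$$x\mapsto\frac{\det(AWA^T)}{(2\gamma)^nV}. \tag{6}$$
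*Furthermore, $\mathbb E[\dot z_\gamma\mid z_\gamma]=-d(z_\gamma,\gamma)$.*

*Proof.* Given $B$, the point $z_\gamma$ is uniform on the parallelotope $\{x:B\subseteq I\}$, whose volume is $(2\gamma)^n/|\det A_B|$. The joint density of $(B,z_\gamma)$ is thus
$$\frac{(\det A_B)^2\,\mathbf 1\{B\subseteq I\}}{(2\gamma)^nV}. \tag{7}$$
Summation over $B$ gives (6) by the Cauchy–Binet formula.

Let $O$ be the open set of $x$ at which no $|v_i|$ equals $1$ and $A_I$ has rank $n$. On $O$ the map $F_\gamma$ is locally affine, with absolute Jacobian $\gamma^{-n}\det(AWA^T)$. It is injective there by the uniqueness argument of Lemma 1. Its image lies in $Z$ and contains every regular $b$, except possibly images of points on the hyperplanes $|r_i|=\gamma$. These form a null set, since $F_\gamma$ is Lipschitz. By a change of variables, the density of $x_\gamma$ is proportional to (6), and hence equal to it.

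Finally, $\dot z_\gamma=A_B^{-T}v_B$ when $z_\gamma=x$. By (7),
$$\mathbb E[\dot z_\gamma\mid z_\gamma=x]=\sum_{B\subseteq I}\frac{(\det A_B)^2}{\det(A_IA_I^T)}\,A_B^{-T}v_B=(A_IA_I^T)^{-1}A_Iv_I .$$
The last equality is Jacobi's formula [3]. □

COROLLARY 1. *Let $v(\gamma)=r(x_\gamma)/\gamma$. For every Borel function $f\ge0$ and every $i$,*
$$\mathbb E\int_0^\infty f(x_\gamma,\gamma)\,|\dot v_i|\,d\gamma\le\mathbb E\int_0^\infty f(z_\gamma,\gamma)\,|\dot{\tilde v}_i|\,d\gamma .$$

*Proof.* We have $\gamma\dot v_i=a_i^T\dot x_\gamma-v_i$, and likewise on the line. By Lemmas 2 and 3, the value of $\dot v_i$ at $x_\gamma=x$ is $\mathbb E[\dot{\tilde v}_i\mid z_\gamma=x]$. Apply Jensen's inequality and integrate over $\gamma$. □

Since $x_\gamma$ has a density, almost surely no rational $\gamma$ is critical. By Lemma 1 there are then only finitely many critical values.

Let $N$ be the number of pairs $(i,\gamma)$ with $\gamma>0$ and $|r_i(x_\gamma)|=\gamma$. It bounds the number of breakpoints of the path. It also bounds the number of rank-one modifications of $AWA^T$ made in tracing the path.

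THEOREM 2. *For every $A$ and $c$ we have $\mathbb EN\le m-n$. For every $m\ge n$ there are $A$ and $c$ for which equality holds.*

*Proof.* Let $\chi$ be the indicator function of $\{t:\,||t|-1|<\varepsilon\}$, where $\varepsilon<1$. On each side of a pair counted by $N$, the function $v_i$ moves away from $\pm1$. Hence, almost surely,
$$N\le\liminf_{\varepsilon\downarrow0}\frac1{2\varepsilon}\sum_i\int_0^\infty\chi(v_i)|\dot v_i|\,d\gamma .$$
On the line, $\tilde v_j$ is constant if $\rho_j=0$, and in particular if $j\in B$. Otherwise it sweeps once through $(w_j,\infty)$ or $(-\infty,w_j)$, according to the sign of $\rho_j$. Since $\chi$ is even and $w_j$ is symmetric, the conditional mean of $\int\chi(\tilde v_j)|\dot{\tilde v}_j|\,d\gamma$ given $B$ is then $\frac12\int\chi=2\varepsilon$. The bound follows from Corollary 1 and Fatou's lemma.

For equality, let $A$ be block diagonal, with a row of $k=m-n+1$ ones and an identity block, and let $c_1,\dots,c_k$ be distinct. For small $\gamma$, only one of the first $k$ indices is active. For large $\gamma$ all of them are active: the solution of (3) with these indices active has $v_i\to-b_1/k\in(-1,1)$. Thus $N\ge m-n$ for every regular $b$. □

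## 4. Average descent.

Let $\bar G(\gamma)=\mathbb E\,G(x_\gamma)$ and $\bar\Delta(\gamma)=\mathbb E\,\Delta(\gamma)$. The gap can be treated one basis at a time. For the dual objective we must combine the contributions of neighboring bases.

**4.1. The duality gap.** By (2), Lemma 3, and $\mathbb E\varphi(U)=1/6$,
$$\bar\Delta(\gamma)=\frac{n\gamma}6+\mathbb E\sum_{j\notin B}\gamma\,\varphi(w_j+\rho_j/\gamma). \tag{8}$$

THEOREM 3. *For every $A$ and $c$, the function $\bar\Delta(\gamma)-n\gamma/6$ is nonnegative and nondecreasing.*

*Proof.* By Khintchine's representation, it suffices to treat a term of (8) with $\rho_j$ fixed and $w_j=\omega U$ for a constant $\omega>0$. Put
$$f(\alpha)=\frac1{2\omega}\int_{\alpha-\omega}^{\alpha+\omega}\varphi .$$
The term equals $\gamma f(|\rho_j|/\gamma)\ge0$, so we need $\alpha f'(\alpha)\le f(\alpha)$ for $\alpha\ge0$.

Let $t_1=|\alpha-\omega|$ and $t_2=\alpha+\omega$. Then $2\omega f'(\alpha)=\varphi(t_2)-\varphi(t_1)$. We may assume that this is positive, and hence that $t_2<1$. Since $\alpha\le(t_1+t_2)/2$,
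$$
\begin{aligned}
2\omega\alpha f'(\alpha)&\le(t_2-t_1)\left[\frac{t_1+t_2}2-\frac{(t_1+t_2)^2}2\right]\\
&\le(t_2-t_1)\left[\frac{t_1+t_2}2-\frac{t_1^2+t_1t_2+t_2^2}3\right]=\int_{t_1}^{t_2}\varphi\le2\omega f(\alpha).\qquad\square
\end{aligned}
$$

**4.2. An inequality for sums of uniform variables.** For a bounded symmetric unimodal variable $X$ define
$$\nu(X)=\sup_{\alpha\in\Re}\ \bigl(-\mathbb E[h(\alpha+X)X]\bigr).$$
Let $p$ be the density of $X$ and put $q(t)=tp(t)$. Since $h$ and $q$ are odd,
$$-\mathbb E[h(\alpha+X)X]=\int_0^1(1-u)\,[q(\alpha-u)-q(\alpha+u)]\,du. \tag{9}$$
This is even in $\alpha$, so we may take $\alpha\ge0$. Notice also that the value of $\nu$ on a mixture is at most the mean of its values on the components.

LEMMA 4. *$\nu(X)\le(1+2\,\mathbb E|X|)/12$.*

*Proof.* It suffices to take $X=\omega U$, for which $2\,\mathbb E|X|=\omega$. The function $h(t)+t$ is nondecreasing and $X$ is symmetric, so $\mathbb E[(h(\alpha+X)+\alpha+X)X]\ge0$. Thus $\nu(X)\le\omega^2/3$, which settles the case $\omega\le1/2$.

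Let $\omega\ge1/2$ and $\Lambda(t)=(1-|t|)_+^2/2$. Then $h=-\Lambda'$, and integration by parts gives
$$J(\alpha)\equiv-2\omega\,\mathbb E[h(\alpha+X)X]=\omega[\Lambda(\omega+\alpha)+\Lambda(\omega-\alpha)]-\int_{\alpha-\omega}^{\alpha+\omega}\Lambda .$$
For $0<\alpha<\omega$,
$$J'(\alpha)=\omega[\Lambda'(\omega+\alpha)-\Lambda'(\omega-\alpha)]+\Lambda(\omega-\alpha)-\Lambda(\omega+\alpha)\ge0,$$
because $\Lambda$ is convex and nonincreasing on $(0,\infty)$. For $\alpha\ge\omega$ we have $\alpha+\omega\ge1$, so $J=\omega l^2/2-l^3/6$ with $l=(1+\omega-\alpha)_+\in[0,1]$. This is largest at $l=1$. Therefore
$$\nu(X)=\frac14-\frac1{12\omega}\le\frac{1+\omega}{12}.\qquad\square$$

LEMMA 5. *Let $X=\sum_i\omega_iU_i$ be a finite sum with nonnegative coefficients, at least two of which are at least $1$. Then $\nu(X)\le1/9$.*

*Proof.* Apply Khintchine's representation to the sum of the remaining terms, and reorder. This reduces the claim to $X=\omega_1U_1+\omega_2U_2+\omega_3U_3$ with $\omega_1\ge\omega_2\ge\omega_3\ge0$ and $\omega_2\ge1$. Put
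$$M=\omega_1+\omega_2\ge2,\qquad L=\frac1{4\omega_1\omega_2}\le\frac1{4(M-1)} .$$
The trapezoidal density $p_0$ of $\omega_1U_1+\omega_2U_2$ is $L$-Lipschitz and vanishes outside $[-M,M]$. Hence $p_0(t)\le L(M-t)_+$. The density of $X$ is $p(t)=\mathbb E\,p_0(t-\omega_3U_3)$. We claim that
$$-q'\le LM\ \text{ almost everywhere},\qquad q\le LM^2/4. \tag{10}$$
It is enough to consider $0\le t\le M+\omega_3$.

We have $-q'(t)\le-tp'(t)$, which is at most $LM$ for $t\le M$. For $M<t\le M+\omega_3$ we have $-p'(t)=p_0(t-\omega_3)/(2\omega_3)\le L/2$ and $t\le2M$. This proves the first bound.

For $t\le M-\omega_3$ we have $q(t)\le Lt(M-t)\le LM^2/4$. For larger $t$,
$$q(t)\le Lt\,\mathbb E(M-t+\omega_3U_3)_+=\frac{Lt(M+\omega_3-t)^2}{4\omega_3}.$$
The right side equals $Lt(M-t)$ at $t=M-\omega_3$. It decreases from there on, since $M-\omega_3\ge(M+\omega_3)/3$. This proves the second bound.

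For $\alpha,u\ge0$ we have $q(\alpha+u)\ge0$. Thus (9) and (10) give
$$\nu(X)\le\int_0^1(1-u)\min\left\{2LMu,\frac{LM^2}4\right\}du=\frac{LM}3\left[1-\left(1-\frac M8\right)_+^3\right].$$
By the bound on $L$, this is at most $1/9$ provided that $3M(1-M/8)_+^3\ge4-M$. The inequality is trivial for $M\ge4$. For $2\le M\le4$ it follows from $(1-M/8)^2\ge(4-M)/4$ and $3M(1-M/8)\ge9/2$. □

A single value of $\nu$ can be arbitrarily close to $1/4$. The next lemma shows that the weighted average that we need is at most $1/6$.

LEMMA 6. *Let $g_1\ge\dots\ge g_k>0$ with $k\ge2$, and let $X_j=g_j^{-1}\sum_{i\ne j}g_iU_i$. Then*
$$\sum_jg_j\,\nu(X_j)\le\frac16\sum_jg_j .$$

*Proof.* Let $R=\sum_{i\ge3}g_iU_i$. For $\omega>0$, the quantity $2\,\mathbb E|\omega U+t|$ equals $\omega+t^2/\omega$ if $|t|\le\omega$, and $2|t|$ otherwise. In both cases it is at most $\omega+t^2/\omega$. Lemma 4 therefore gives
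$$g_1\nu(X_1)\le\frac1{12}\left(g_1+g_2+\frac{\mathbb ER^2}{g_2}\right),\qquad g_2\nu(X_2)\le\frac1{12}\left(g_2+g_1+\frac{\mathbb ER^2}{g_1}\right).$$
Since $\mathbb ER^2=\frac13\sum_{j\ge3}g_j^2\le\frac{g_2}3\sum_{j\ge3}g_j$, we obtain
$$g_1\nu(X_1)+g_2\nu(X_2)\le\frac{g_1+g_2}6+\frac1{18}\sum_{j\ge3}g_j .$$
For $j\ge3$, Lemma 5 gives $g_j\nu(X_j)\le g_j/9$. The result follows from $\frac1{18}+\frac19=\frac16$. □

**4.3. The dual objective.** By (4) and Lemma 3,
$$\mathbb E\,\Gamma(x_\gamma,\gamma)=\mathbb E\,[h(\tilde v)^TA^T\dot z_\gamma]=\mathbb E\,[h(\tilde v)^Tw].$$
The function $\Gamma$ is bounded, so we may integrate (4) over $\gamma$ and use Fubini's theorem. Each basic index contributes $\mathbb E\varphi(U)=1/6$. Hence
$$\bar G'(\gamma)=\frac n6+\frac1V\sum_B|\det A_B|\sum_{j\notin B}\mathbb E\bigl[h(w_j+\rho_j/\gamma)\,w_j\bigm|B\bigr]. \tag{11}$$
The right side is continuous in $\gamma$ by (9). Thus $\bar G$ is continuously differentiable, and (11) holds for every $\gamma>0$.

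THEOREM 4. *For every $A$, $c$, and $\gamma>0$,*
$$\bar G'(\gamma)\ge\frac{2n-m}6 .$$
*For every $m$ with $n\le m\le2n$, equality occurs for some $A$, $c$, and $\gamma$. For every $m>2n$ there are $A$, $c$, and $\gamma$ with $\bar G'(\gamma)<0$. Consequently, $\bar G$ descends for all $A$ and $c$ of a given size if and only if $m\le2n$.*

*Proof.* Group the pairs $(B,j)$ in (11) according to $S=B\cup\{j\}$. By Cramer's rule, $A_S$ has a null vector whose components have absolute values $g_i=|\det A_{S\setminus\{i\}}|$. At least two of them are positive. The pairs in the group are $(S\setminus\{j\},j)$ with $g_j>0$.

The vector $w_S$ is orthogonal to the null vector. Hence, given $B=S\setminus\{j\}$, the variable $w_j$ is distributed as $g_j^{-1}\sum_{i\ne j}g_iU_i$. By Lemma 6, the group contributes at least $-\frac16\sum_{j\in S}g_j$ to the double sum. Every basis lies in $m-n$ sets $S$, so the double sum is at least $-(m-n)V/6$. This proves the inequality.

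Now consider one equation, with $A=(1,\dots,1)$ of length $k$, $c=(1,2,\dots,k)$, and $\gamma=1$. For $B=\{i\}$ we have $w_j=U_i$ and $\rho_j=i-j$. The expectation in (11) is $-1/6$ if $|i-j|=1$ and zero if $|i-j|\ge2$. Therefore
$$\bar G'(1)=\frac16-\frac{2(k-1)}{6k}=\frac{2-k}{6k}.$$
For a block diagonal matrix, $Z$ is a product and $\bar G$ is the sum over the blocks. If $m\le2n$, take $m-n$ blocks with $k=2$ and $2n-m$ blocks with $k=1$. Then $\bar G'(1)=(2n-m)/6$. If $m>2n$, take $n-1$ blocks with $k=2$ and one block with $k=m-2n+2\ge3$. Then $\bar G'(1)<0$. □

The restriction on $m$ disappears if we also average over costs that come from a linear model with symmetric unimodal errors.

COROLLARY 2. *Let $A$ and $\hat x$ be fixed, and let $c=A^T\hat x+\eta$. Suppose that the components of $\eta$ are symmetric unimodal, and independent of each other and of $b$. Then $\mathbb E_\eta\,\bar G'(\gamma)\ge n/6$ for every $\gamma>0$.*

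*Proof.* Fix $B$ and $j\notin B$. The variable $\rho_j/\gamma=(a_j^TA_B^{-T}\eta_B-\eta_j)/\gamma$ has a symmetric unimodal density $f$ and is independent of $w_j$. By (9) with $X=w_j$, the mean of the corresponding expectation in (11) is
$$\int_0^1(1-u)\int_{\Re} q(t)\,[f(t-u)-f(t+u)]\,dt\,du .$$
Both factors in the inner integrand are nonnegative for $t>0$ and nonpositive for $t<0$. □

## 5. Gaussian problems.

In this section we pass from mean values to individual paths. Fix $\mu>1$ and let $n<m\le\mu n$. The entries of $A$ and $c$ are independent standard normal variables. Given these, $b$ is uniform on $Z$ and the line $z_\gamma$ is drawn as in §3. Constants depend only on $\mu$, and we may assume that $n$ is large.

It is convenient to use the probability $\Pr^*$ that has density $V/\mathbb EV$ with respect to the original probability $\Pr$. This leaves all conditional distributions given $(A,c)$ unchanged.

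The absolute determinant $D$ of a standard Gaussian $n\times n$ matrix is distributed as a product of independent chi variables $\chi_1,\dots,\chi_n$. For fixed $a>-1$ we have $\mathbb E\chi_k^a=k^{a/2}(1+O(1/k))$. Hence
$$\mathbb ED^2\le n^{O(1)}(\mathbb ED)^2,\qquad \mathbb ED^{-1/2}\le n^{O(1)}(\mathbb ED)^{-1/2}. \tag{12}$$
By convexity, the second bound also holds with $V$ in place of $D$. For any event $\mathcal E$, Hölder's inequality now gives
$$\Pr(\mathcal E)\le(\mathbb E\,V\mathbf 1_{\mathcal E})^{1/3}(\mathbb EV^{-1/2})^{2/3}\le n^{O(1)}\,{\Pr}^*(\mathcal E)^{1/3}. \tag{13}$$

We use two standard estimates.

1. The squared length of the projection of a unit vector onto a uniformly random $l$-dimensional subspace of $\Re^k$ is at least $l/(2k)$, except with probability at most $e^{-0.09\,l}$ [5].
2. A fixed coordinate of a uniformly random unit vector in $\Re^k$ exceeds $\varepsilon>0$ with probability at most $e^{-k\varepsilon^2/2}$ [2].

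LEMMA 7. *There is $\kappa>0$ such that $\Pr^*(\Gamma(z_\gamma,\gamma)<1)\le e^{-\kappa n}$ for all $\gamma>0$ and all large $n$.*

*Proof.* Let $v$, $I$, and $P$ be evaluated at $(z_\gamma,\gamma)$. Put $k=|I|$, so that $n\le k\le m$, and regard $P$ as a projector in $\Re^I$. Write
$$Pv_I=\tau v_I+\zeta,\qquad \tau=\|Pv_I\|_2^2/\|v_I\|_2^2 .$$
Then $\zeta\perp v_I$, $\|\zeta\|_2^2\le\tau k$, and
$$\Gamma=\tau\sum_i\varphi(v_i)+h(v_I)^T\zeta. \tag{14}$$
The sum is at least $\sum_{i\in B}\varphi(U_i)$. By Hoeffding's inequality it is at least $n/12$, except with exponentially small probability.

By (6), the $\Pr^*$-density of $(A,c,z_\gamma)$ is proportional to the Gaussian density of $(A,c)$ times $\det(A_IA_I^T)$. Condition on $z_\gamma=x$ and on $v$. Without the determinant factor, the columns $a_i$ would be independent Gaussian vectors with means $\gamma v_ix/(1+\|x\|_2^2)$ and a common nonsingular covariance depending only on $x$.

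Multiplying $A$ on the left by a fixed nonsingular matrix does not change $P$, and it changes the determinant factor only by a constant. We may thus assume that $A_I$ has the distribution of
$$Y+\lambda e_nv_I^T\quad\text{reweighted by }\det(A_IA_I^T), \tag{15}$$
where $Y$ is standard Gaussian, $\lambda$ is a constant, and $e_n$ is the last unit vector.

Let $\mathcal L$ be the span of the first $n-1$ rows. The weight in (15) is the Gram determinant of these rows times the squared distance of the last row from $\mathcal L$. Before reweighting, $\mathcal L$ is uniform and independent of that Gram determinant. The mean weight given $\mathcal L$ is therefore proportional to
$$k-n+1+\lambda^2\operatorname{dist}(v_I,\mathcal L)^2 .$$
This quantity has mean $(k-n+1)(1+\lambda^2\|v_I\|_2^2/k)$, so it is at most $k$ times its mean. Thus $\mathcal L$ has density at most $m$ after reweighting. Since $\mathcal L$ lies in the range of $P$, estimate 1 gives $\tau\ge(n-1)/(2k)\ge1/(4\mu)$, except with probability at most $me^{-0.09(n-1)}$.

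The distribution (15) is invariant under the orthogonal maps of $\Re^I$ that fix $v_I$. Given also $\tau$, the vector $\zeta$ is therefore uniform on a sphere in $v_I^\perp$, possibly of radius zero. Since $\|h(v_I)\|_2^2\le k$, estimate 2 gives $h(v_I)^T\zeta\ge-\tau n/24$, except with conditional probability at most
$$\exp\left(-\frac{(k-1)\tau n^2}{1152\,k^2}\right).$$
This is exponentially small when $\tau\ge1/(4\mu)$. Outside the three exceptional events, (14) gives $\Gamma\ge n/(96\mu)\ge1$. □

THEOREM 5. *In the Gaussian model of this section there are $C,\delta>0$, depending only on $\mu$, with the following property. With probability at least $1-Ce^{-\delta n}$, both $G(x_\gamma)$ and $\Delta(\gamma)$ are strictly increasing on $0<\gamma<\infty$.*

*Proof.* By [15, Theorem 2], $c^Ty_\gamma$ is nonincreasing in $\gamma$, so it suffices to treat $G$. Let $\mathcal E$ be the event that $\Gamma(x_\gamma,\gamma)\le0$ at some noncritical $\gamma$. Let $\tilde{\mathcal E}$ be the corresponding event for the line, with critical values defined by $\tilde v$. We first show that
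$${\Pr}^*(\mathcal E)\le6m\,{\Pr}^*(\tilde{\mathcal E}). \tag{16}$$

Almost surely no $n+1$ residuals vanish at a common point. Below the smallest critical value the path is affine, and its active residuals vanish at $\lim_{\gamma\downarrow0}x_\gamma$. Hence $|I|=n$ there, so $P=W$ and $\Gamma=\sum_i\varphi(v_i)>0$. On $\mathcal E$, Lemma 2 therefore gives an interval on which $\Gamma\le0$ and whose left endpoint is critical.

Let $\chi$ be the indicator function of the $\varepsilon$-neighborhood of $\{-1,0,1\}$. Some $v_i$ moves away from $\{-1,0,1\}$ at the left endpoint, so
$$\mathbf 1_{\mathcal E}\le\liminf_{\varepsilon\downarrow0}\frac1\varepsilon\sum_i\int_0^\infty\mathbf 1\{\Gamma(x_\gamma,\gamma)\le0\}\,\chi(v_i)\,|\dot v_i|\,d\gamma .$$
Each $\tilde v_i$ is monotone, so the corresponding sum of integrals for the line is at most $6m\varepsilon\mathbf 1_{\tilde{\mathcal E}}$. Corollary 1 and Fatou's lemma, applied for fixed $(A,c)$, give (16).

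Next we parametrize the line by $t=1/\gamma$, so that $\tilde v=w+t\rho$. Its critical points are the positive numbers among
$$t_{jl}=(l-w_j)/\rho_j,\qquad j\notin B,\quad l\in\{-1,0,1\}.$$
For $K\ge2m$, let $\mathcal S$ be the event that
$$K^{-1}\le|\rho_j|\le K,\qquad K^{-1}\le|l-w_j|\le K,\qquad|t_{jl}^{-1}-t_{j'l'}^{-1}|\ge K^{-2}$$
for all distinct $j,j'\notin B$ and all $l,l'$.

To estimate its probability, take a fixed set $B$ and unweighted Gaussian data. For a fixed vector $u$, the variable $u^TA_B^{-1}a_j$ is $\|u\|_2$ times a standard Cauchy variable, by rotation invariance and Cramer's rule. This applies conditionally to $w_j$, with $u=U_B$, and to $\rho_j+c_j$, with $u=c_B$. Moreover, given everything except $c_j$, the variable $\rho_j$ is normal with variance one. These facts and a union bound show that $\mathcal S$ fails with probability $O(m^2/K)$.

Under $\Pr^*$ and given $B$, the data have density $|\det A_B|/\mathbb ED$ with respect to the unweighted distribution. By (12) and the Cauchy–Schwarz inequality,
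$${\Pr}^*(\mathcal S\text{ fails})\le n^{O(1)}K^{-1/2}. \tag{17}$$

Suppose that $\mathcal S$ holds. Then $K^{-2}\le|t_{jl}|\le K^2$, and the numbers $0$ and $t_{jl}$ are at mutual distances at least $K^{-6}$. They divide $(0,\infty)$ into intervals on which $P$ and $\operatorname{sign}(\tilde v)$ are constant. On the unbounded interval we have $I=B$, and thus $\Gamma>0$. On each of the others,
$$\left|\frac{d\Gamma}{dt}\right|=\bigl|h(\tilde v)^TP\rho-\rho^TP\tilde v\bigr|\le2\sqrt m\,\|\rho\|_2\le2mK .$$
If $\tilde{\mathcal E}$ also holds, it follows that $\Gamma<1$ on a subinterval of $(0,K^2)$ of length at least $K^{-6}$.

By Lemma 7, the $\Pr^*$-mean length of $\{t\in(0,K^2):\Gamma<1\}$ is at most $K^2e^{-\kappa n}$. Markov's inequality and (17) give
$${\Pr}^*(\tilde{\mathcal E})\le K^8e^{-\kappa n}+n^{O(1)}K^{-1/2}.$$
Take $K=e^{\kappa n/9}$. The theorem follows from (16) and (13). □

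## 6. Summary.

We studied descent of the $\ell_1$ dual objective along the Huber path. For individual problems it fails with every admissible matrix having $m>n$. After uniform averaging over the feasible right-hand sides, the duality gap descends for all data, and the dual objective descends for all data exactly when $m\le2n$. In the same model the path has at most $m-n$ breakpoints on average. For Gaussian matrices and costs with $m/n$ bounded, the behavior reported in [15] holds along the whole path with probability exponentially close to one.

These results concern the exact path. They leave the following questions open:

- the mean number of Newton steps used by the algorithm of [15], including the first minimization;
- descent for a fixed right-hand side, in particular for $b=0$ with Gaussian data;
- the threshold that replaces $2n$ for other smoothing functions.
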